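# A Poisson Law for Decision LLRs and the Gain of u-Side Perturbation-Enhanced SC Decoders at Fixed Block Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long polar codes, built from their most reliable bit-channels, on the binary-input AWGN channel. The block error rate (BLER) of successive cancellation (SC) decoding with exact updates is assumed to tend to a constant $\varepsilon\in(0,1)$. We prove, without Gaussian approximation, that the genie-aided decision log-likelihood ratios (LLRs) of the information bits converge to a Poisson process of intensity $\frac{\lambda}{2}e^{x/2}dx$, where $\lambda=-\ln(1-\varepsilon)$. We apply this law to decoders that perturb the decision LLRs and detect errors ideally. Gaussian perturbations of equal, fixed variance give a sustained gain, which we compute exactly. Variances proportional to the row weights give no gain in the limit, whatever the perturbation power. One extra attempt that reverses every weak decision gives a limiting BLER of $(2+o(1))\varepsilon^{3/2}$ as $\varepsilon\to0$.

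## I. Introduction

Arıkan's polar codes [1] achieve capacity under SC decoding. At practical lengths, SC is usually strengthened by a list [2] or by further decoding attempts, as in SC-flip decoding [3].

Perturbation-enhanced decoding [4] creates such attempts by adding artificial noise to the received LLRs (the $y$-side). In simulations, its gain persists for long codes. To explain this, Liu et al. [5] introduced a $u$-side decoder, which perturbs the decision LLRs with variances proportional to the row weights of the generator matrix. Under Gaussian approximation (GA) and a further decoupling assumption, they showed that one perturbation delays the first error with limiting probability $\frac12$. Their analysis concerns codes whose BLER vanishes rapidly, while their experiment on increasing lengths holds the BLER fixed.

A fixed BLER requires the joint law of the decision LLRs, since a frame may contain several errors and a perturbation may create new ones. Later studies of the perturbation power [6], [7], [8] also rely on GA, and [8] explicitly models the errors as independent. Rigorous work on this dependence includes that of Bastani Parizi and Telatar [9], who proved tightness of the union bound for very reliable codes on the erasure channel. Shuval and Tal [10] obtained computable lower bounds from pairs of bits on general symmetric channels. Wang and Guruswami [11] analyzed a related decoder that samples each decision from its posterior.

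In this paper, we determine the limiting joint law at fixed BLER, for the AWGN channel and exact LLR updates. The contributions are as follows.

1. The genie-aided decision LLRs converge to a Poisson process with exponential intensity. The limit depends on the rate and the noise level only through $\varepsilon$ (Theorem 1 and Corollary 1).
2. For $u$-side perturbations of equal, fixed variance, we find the limiting BLER for every fixed number of attempts. We also find the delay, unchanged and advance probabilities of the first error (Theorem 2).
3. With the variances of [5], the limiting BLER of the $u$-side decoder equals that of plain SC. This holds for every perturbation power, even with $\exp(N^c)$ attempts for some $c>0$ (Theorem 3).
4. Within a class of fixed rules that act on each decision LLR separately, the best single extra attempt is a threshold rule (Theorem 4).

The BLER statements in items 2–4 assume ideal error detection. We make no claim about $y$-side perturbation or min-sum updates.

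Section II describes the codes and decoders. Section III proves the Poisson law, and Section IV applies it. Section V gives numerical values, and Section VI concludes.

*Notation Conventions:* $\mathbb I$ is an indicator, $\mathrm Q$ is the standard normal tail, and $\|X\|^2=\mathbb EX^2$. For $X\ge0$, $\operatorname{Ent}X=\mathbb E[X\ln X]-\mathbb EX\ln\mathbb EX$. Positive constants $c,C$ may change from line to line. They never depend on the code length or on the node of the decoding tree.

## II. Preliminaries

### A. Construction of Polar Codes

Let $N=2^n$ and $\mathbf c=\mathbf u\mathbf G_N$ as in [1], with information set $\mathscr A$. The receiver observes $y_j=1-2c_j+n_j$, with independent $n_j\sim\mathscr N(0,\sigma^2)$. The value $\sigma$ may depend on $N$, but stays in a fixed compact subset of $(0,\infty)$. By symmetry, we assume that the all-zero word is sent.

Let $P_i$ and $Z_i$ be the error probability and Bhattacharyya parameter of bit-channel $i$. A code is *standard* if $\mathscr A$ consists of the indices with the smallest $P_i$, or of those with the smallest $Z_i$.

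### B. SC Decoding of Polar Codes

Nodes of the decoding tree are words $v$ over $\{-,+\}$. The root carries the vector $2\mathbf y/\sigma^2$. The vectors $\mathbf L_{v-}$ and $\mathbf L_{v+}$ are obtained by applying the $f$- and $g$-operations to consecutive pairs $(L,L')$ in $\mathbf L_v$:
$$L^-=L\boxplus L'=2\operatorname{artanh}\big(\tanh\tfrac L2\tanh\tfrac{L'}2\big),\qquad L^+=L+L'.$$
The leaves, in lexicographic order with $-$ first, are the bit indices. The value $L_i$ at leaf $i$ is the *genie-aided decision LLR*. SC succeeds exactly when $L_i>0$ for all $i\in\mathscr A$.

The coordinates of $\mathbf L_v$ are i.i.d., with a density $p(x)=e^{x/2}q(x)$, where $q$ is even [12]. For a generic coordinate $L$, put
$$a=|L|,\qquad t=\tanh\tfrac a2,\qquad S(x)=\mathbb P(L>x),$$
$$m=2\mathbb P(L<0)=\mathbb E(1-t)=\int e^{-|x|/2}q,\qquad Z=\mathbb Ee^{-L/2}=\mathbb E\operatorname{sech}\tfrac a2=\int q.$$
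Thus $m_i=2P_i$. Superscripts $\pm$ refer to the children of a node, and $a_1,t_1,a_2,t_2$ refer to $L,L'$. We use the standard relations
$$1-m^-=(1-m)^2,\quad m^+=\mathbb E\min(1-t_1,1-t_2)\ge m^2,$$
$$Z^+=Z^2,\quad Z^-\le2Z,\quad m\le Z\le\sqrt{1-(1-m)^2}.\tag{1}$$

Let $\mathscr H_\emptyset$ be the $\sigma$-field of the received magnitudes. Set $\mathscr H_{v-}=\mathscr H_v$ and $\mathscr H_{v+}=\mathscr H_v\vee\sigma(\mathbf L_{v-})$.

**Property 1.** $\mathscr H_v$ determines the magnitudes in $\mathbf L_v$ and all leaf LLRs preceding the subtree of $v$. Given $\mathscr H_v$, the signs in $\mathbf L_v$ are independent, and each is positive with probability $(1+t)/2$.

This follows by induction. A minus step multiplies two independent signs. A plus step reveals their product, after which the configurations $(L,L')$ and $(-L,-L')$ have odds $e^{L+L'}$.

### C. Perturbation-Enhanced SC Decoding of Polar Codes

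> **Algorithm 1** ($u$-side perturbation, after [5])
> 1. Run SC. Stop if the output passes the error check.
> 2. Up to $T$ times, run SC again, adding fresh independent $\mathscr N(0,\sigma_i^2)$ noise to the decision LLR of each $i\in\mathscr A$ before deciding that bit. Stop when an output passes.

In [5], $\sigma_i^2=2^{k_i}\sigma_p^2$, where $k_i$ is the number of plus steps in $i$. We take the check to be ideal, so decoding fails exactly when all $T+1$ runs fail. A run with noises $\xi_i$ succeeds exactly when $L_i+\xi_i>0$ for all $i\in\mathscr A$.

## III. The Poisson Law of the Decision LLRs

Part A determines the shape of a single LLR density. Part B bounds the dependence between leaves, and Part C combines the two.

### A. The shape of the LLR densities

**Proposition 1.** At every node, $q$ is nonincreasing on $(0,\infty)$.

*Proof.* At the root, $q$ is a multiple of a centered Gaussian density. A plus step gives $q*q$, and convolution preserves symmetric unimodality [13].

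Under a minus step, $r=-2\ln t$ is additive. Its density is $2q\,e^{-r/2}\psi(r)$, where $\psi(r)=(1-e^{-r})^{-3/2}$. As a function of $r$, $q$ is a positive mixture of indicators $\mathbb I_{r>b}$. By bilinearity, it suffices to show for $0<b\le b'$ that
$$F(U)=\frac1{\psi(U)}\int_{b'}^{U-b}G(r)\,dr,\qquad G(r)=\psi(r)\psi(U-r),$$
is nondecreasing on $U>b+b'$. The function $\ell=\psi'/\psi=-\frac{3}{2(e^r-1)}$ is increasing. Hence
$$\begin{aligned}\psi(U)F'(U)&=G(b)-\int_b^{U-b'}G(r)[\ell(U)-\ell(r)]\,dr\\&\ge G(b)-\int_b^{U/2}G(r)[2\ell(U)-\ell(r)-\ell(U-r)]\,dr\\&=G(U/2)-2\int_b^{U/2}G(r)[\ell(U)-\ell(U-r)]\,dr.\end{aligned}$$
Extend the last integral down to $0$. With $\theta=e^{-U/2}$ and $\rho^2=\theta(1-e^{-r})/(e^{-r}-\theta^2)$, the subtracted term becomes
$$\frac{6\theta}{(1-\theta^2)^3}\int_0^1\sqrt{(\theta+\rho^2)(1+\theta\rho^2)}\,d\rho\le\frac{4\theta(1+\theta)}{(1-\theta^2)^3}\le\frac1{(1-\theta)^3}=G(U/2).$$
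Both inequalities follow from the arithmetic–geometric mean inequality. ∎

**Property 2.** At every node:

- (a) $\mathbb P(L<-x)\le\min\{2p(-x),\frac m2e^{-x/2}\}$ for $x>0$. Also, $q(x)\le Cm$ for $x\ge1$, and $\mathbb P(L\le x)\le Cme^{x/2}$ for all real $x$.
- (b) $Z\le Cm\ln(e/m)$.
- (c) $m^+\le m-m(1-m)/10$.

*Proof.* Part (a) follows by integrating and using the monotonicity of $q$. For (b), use $Z\le Cmy+2e^{-y/2}$ with $y=2\ln(e/m)$.

For (c), let $F$ be the distribution function of $t$, with median $t_0$. Put $U=\int_0^{t_0}F$ and $U'=\int_{t_0}^1(1-F)$. Then $m-m^+=\int F(1-F)\ge(U+U')/2$. The variable $\sinh(a/2)=t/\sqrt{1-t^2}$ has the nonincreasing density $4q$, so $F$ is concave in this variable. Integrating its chord gives $U\ge t_0(1-t_0)/4$. Since $m\le U+1-t_0$ and $1-m\le t_0+U'$, we obtain $m(1-m)\le5U+U'$. ∎

The next proposition shows that polarization cannot create gaps in the density.

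**Proposition 2.** There is an absolute constant $J$ such that, at every node, with $K=J/m$,
$$S(x)\le Kp(x)\qquad(x>0).$$
Consequently, the density of $a$ at $x$ is at least $\mathbb P(a>x)/K$, and $\mathbb P(a>x)\le e^{-x/K}$.

*Proof.* Take $J\ge4$. Property 2(a) gives the corresponding bound for the negative tail, and hence the stated consequences. At the root, the Gaussian hazard rate $p/S$ is increasing and $p(0)\ge m/4$. We proceed by induction.

For a minus step, the partial derivatives of $a_1\boxplus a_2$ sum to $(t_1+t_2)/(1+t_1t_2)\le1$. Thus $a_1\boxplus a_2>x+y$ implies $a_1,a_2>y$ and $(a_1-y)\boxplus(a_2-y)>x$. Applying the hazard bound to each input, for each common sign, gives $S^-(x+y)\le e^{-2y/K}S^-(x)$. This suffices because $m^-\le2m$.

For a plus step, put $\gamma=1-m$ and suppose that $m^+S^+(x)>Jp^+(x)$ for some $x>0$. The constants below do not depend on $J$. Markov's inequality for $t^+$ gives $S^+(1)\le C\gamma$. For $x<1$, Proposition 1 gives $S^+(x)\le S^+(1)+e^{1/2}p^+(x)$. So in all cases $S^+(x)\le C\gamma$, and
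$$p^+(x)\le C\gamma m^+/J.\tag{2}$$

Write $S=S(x)$, $F=1-S$, $I=K^{-1}\int_0^xS(w)dw$ and $M=F-I$. Then $M>0$ is the mass of the positive measure $[p(w)-K^{-1}S(w)\mathbb I_{w>0}]dw$ on $(-\infty,x]$. Let
$$A=\mathbb P(\max(L,L')\le x<L+L'),\qquad B=\mathbb P(L+L'\le x<L).$$
In $p^+=p*p$, use $(Kp(w)-S(w))(Kp(x-w)-S(x-w))\ge0$ for $0<w<x$. Outside this interval, apply the induction hypothesis to the positive argument. This gives
$$\begin{aligned}Kp^+(x)&\ge2\int_{-\infty}^xp(w)S(x-w)dw-\frac1K\int_0^xS(w)S(x-w)dw\\&\ge2(A+SF-B)-(A+SI).\end{aligned}$$
For the second integral, we wrote $S(x-w)=\mathbb P(x-w<L\le x)+S$ and used $S(w)\le Kp(w)$ on the first part. Since $S^+(x)\le A+S(1+F)$ and $M\le F\le1$,
$$S^+(x)\le(Kp^+(x)+2B)\frac{1+M}{2M}.\tag{3}$$

We first show that $B\le C\gamma p^+(x)$. With $r(w)=e^{w/2}\mathbb P(L<-w)$,
$$B=e^{x/2}\int_0^\infty q(x+w)r(w)dw,\qquad p^+(x)\ge e^{x/2}\int_0^\infty q(x+w)q(w)dw.$$
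As $q(x+\cdot)$ is nonincreasing, it suffices to prove $\int_0^yr\le C\gamma\int_0^yq$ for all $y>0$. For $\gamma\ge1/10$, this follows from $r\le2q$. For $\gamma<1/10$, note that $r\le\frac12$ and $\int_0^\infty r=Z-m\le\gamma$. Also $\mathbb P(t\le2\gamma)\ge\frac12$, which gives $\int_0^{5\gamma}q\ge\frac15$. By concavity, $\int_0^yq\ge\frac15\min(1,y/5\gamma)$, as required.

We next bound $M$. Let $\theta(w)=\mathbb E\min(1-t,1-\tanh\frac{|w|}2)\le m$. Then
$$m^+=\int\theta p\le mM+\frac1K\int_0^\infty\theta(w)S(w)dw+\int_x^\infty\theta p.$$
The middle integral is at most $\mathbb E[(1-t)(a+2)]\le4m$, by Property 2(a). It is also at most $\int_0^\infty(1-\tanh\frac w2)\mathbb P(a>w)dw\le2\gamma$. It is therefore at most $8m\gamma$.

The last integral is at most
$$4\iint_{w>x,\ z>0}q(w)q(z)e^{-|z-w|/2}dz\,dw\le16p^+(x).$$
To see this, fix $d=z-w$. If $d\ge-x$, then $q(z)\le q(w-x)$. If $d<-x$, then $(q*q)(d)\le(q*q)(x)$. In both cases, the integral of $q(w)q(z)$ over $w$ is at most $(q*q)(x)$.

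By (2) and $m^2\le m^+$, we now have $mM\ge m^+(1-C\gamma/J)$. Combining this with (3) and Property 2(c),
$$\frac{m^+S^+(x)}{p^+(x)}\le\frac{J+C\gamma}2\Big(\frac{m^+}m+\frac{m^+}{mM}\Big)\le J\Big(1+\frac{C\gamma}J\Big)\Big(1-\frac\gamma{20}\Big).$$
For large $J$ the right side is less than $J$, a contradiction. ∎

These two invariants force a universal shape near the decision boundary.

**Proposition 3.** Along any sequence of nodes with $m\to0$, the measures $q(x)dx/m$ converge vaguely to $dx/4$, and $m^+/m^2\to\infty$.

*Proof.* Put $\tilde q=q/m$ and $\varphi(x)=e^{-|x|/2}$, so that $\tilde q*\varphi\le(\tilde q*\varphi)(0)=1$. By Property 2(a), subsequential vague limits $\mu$ exist and satisfy $\int\varphi\,d\mu=1$. They are symmetric and unimodal, possibly with an atom at $0$. By Proposition 2, their density on $(0,2)$ is at least an absolute constant. The function $\mu*\varphi$ determines $\mu$.

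Fix a subsequential limit $\mu_\infty$ and an integer $k\ge1$. The number of plus steps tends to infinity. By (1), $m\to0$ also at all nodes from the input of the $k$-th last plus step onward. Pass to a subsequence along which limits exist before and after each of these $k$ steps.

*Runs of minus steps preserve the limit.* A run combines $M$ inputs, and its output has parameter $1-(1-m)^M\sim Mm$. The $\boxplus$-sum of any $M-1$ inputs tends to $+\infty$ in probability. The $M$ events on which one input is bounded and the sum of the others is large are disjoint. Hence the output limit dominates the input limit. Both integrate $\varphi$ to $1$, so they are equal.

*Plus steps.* Here $\tilde q^+=\tilde q*\tilde q/B$, where $B=m^+/m^2$. For $D\ge1$, we have $B\ge cD\tilde q(D)^2$. Write $\tilde q=q_1+q_2$, with $q_2=\min(\tilde q,\tilde q(D))$. Shifting $q_2$ by $y$ changes it by at most $2|y|\tilde q(D)$ in $L^1$. Therefore the nonnegative function
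$$(\tilde q*\tilde q-q_1*q_1)*\varphi=q_2*(\tilde q+q_1)*\varphi$$
changes by at most $4|y|\tilde q(D)$ between $0$ and $y$.

If $B\to\infty$, taking $D=1$ shows that the output limit is $dx/4$. If $B$ has a finite limit, letting $D\to\infty$ shows that the output limit is $\mu*\mu/\lim B$ plus a nonnegative multiple of $dx$. A positive multiple of $dx$ forces $B\to\infty$ at the next plus step. Thus either $\mu_\infty=dx/4$, or
$$\mu_\infty=b_1\mu^{*\ell}+b_2\,dx,\qquad \ell=2^k,\quad b_1,b_2\ge0,\tag{4}$$
for a limit $\mu$ of the above kind.

*High convolution powers are flat.* Truncate $\mu$ to a large symmetric interval, which will be removed by monotone convergence. Write it as a mixture, with mixing measure $\nu$, of the uniform laws on $[-r,r]$. Then $\nu([0,1))\le2$ and $\int_{r\ge1}r^{-1}d\nu\ge c$. Let $F(r)$ be the average of $\Delta(x)=(1-|x|/D)_+$ over $[-r,r]$.

Fix $\delta>0$. For large $D$, all $r\ge1$ and $|\omega|\ge\delta$ satisfy $|\sin(\omega r)/(\omega r)|\le(1-c_\delta)F(r)$. For $r<1$, we have $F(r)\ge1-1/D$. Hence, for $D$ and $c'>0$ depending only on $\delta$,
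$$\sup_{|\omega|\ge\delta}|\hat\mu(\omega)|\le(1-c')\int\Delta\,d\mu.$$
Both $\Delta$ and $\varphi$ are characteristic functions. With $G=\mu^{*\ell}*\varphi$, Jensen's inequality in the Fourier domain gives
$$\Big(\int\Delta\,d\mu\Big)^\ell\le\int\Delta\,d\mu^{*\ell}\le e^{D/2}G(0).$$
Splitting the Fourier integral at $|\omega|=\delta$ now gives
$$0\le G(0)-G(y)\le\big(\delta|y|+2e^{D/2}(1-c')^\ell\big)G(0).$$
By (4), $\mu_\infty*\varphi$ satisfies the same bound. Letting $k\to\infty$ and then $\delta\to0$ gives $\mu_\infty=dx/4$. The second assertion follows from $B\ge cD\tilde q(D)^2$. ∎

### B. The dependence between decision LLRs

Call a leaf *eligible* if $N^{-2}\le m_i\le\frac12$. A *valley* of $i$ is a prefix that ends in $-$ and is followed by $+$. It is *balanced* if $\delta\le m\le1-\delta$ there. For a prefix $v$ of an eligible leaf $i$, call $(v,i)$ *far* if at least $\beta n$ balanced valleys of $i$ are longer than $v$. Otherwise call it *near*.

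**Lemma 1.** For every $\alpha>0$ there are $\delta,\beta>0$ such that, for large $n$, each $v$ belongs to at most $N^\alpha$ near pairs $(v,i)$.

*Proof.* A plus step doubles $\ln(1/Z)$, a minus step lowers it by at most $\ln2$, and its final value is $O(n)$. So $O(n/\ln(1/\delta))$ valleys have $m<\delta$.

Likewise, a minus step doubles $-\ln(1-m)$, a plus step lowers it by at most $\ln2$, and its final value is at most $\ln2$. So $O(n/\ln(1/\delta))$ valleys have $m>1-\delta$.

In a near pair, the suffix after $v$ therefore has at most $(2\beta+C/\ln(1/\delta))n+1$ sign changes. For small $\beta$ and $\delta$, there are at most $N^\alpha$ such words. ∎

The next lemma shows that a far leaf forgets the past. Its proof uses the tensorization argument for strong data processing from [14], [15], restricted to a cone of functions. The idea of controlling the fluctuations of an environment by those of random signs is borrowed from [16].

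Let $\mathscr C$ be the cone of nonnegative, nonincreasing, concave functions on $[0,1]$. Each $h\in\mathscr C$ satisfies $h(t)\ge(1-t)h(0)$, so
$$h(0)\le\mathbb Eh(t)/m.\tag{5}$$
We also use $\operatorname{Ent}X\le\operatorname{Var}X/\mathbb EX$ and
$$x\ln(x/y)-x+y\ge(x-y)^2/(2\max(x,y)).\tag{6}$$

**Lemma 2.** Fix $\delta,\beta>0$. For large $n$, every far pair $(v,i)$ and every $h\in\mathscr C$ satisfy
$$\mathbb E\big|\mathbb E[h(t_i)\mid\mathscr H_v]-\mathbb Eh(t_i)\big|\le e^{-cn}\,\mathbb Eh(t_i).$$

*Proof.* **Step 1: choosing a starting node.** Let $j=\lfloor\sqrt{\ln n}\rfloor$. Among the first half of the balanced valleys beyond $v$, some $j+1$ consecutive ones span at most $Cj$ levels. Call the last of them $v_0$.

At the first of them, Proposition 2 gives $\mathbb Ee^{ca}\le2$. For $s>0$, both $\mathbb Ee^{sa^+}$ and $\mathbb Ee^{2sa^-}$ are at most $(\mathbb Ee^{sa})^2$. With $X=n/j$, we therefore have at $v_0$
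$$\mathbb P(a>X)\le\exp(2^{Cj}-c2^jn/j),\tag{7}$$
which is smaller than every power of $N^{-1}$.

For a coordinate of a descendant of $v_0$, let $\omega$ be the magnitudes at $v_0$ that feed into it. Say that the descendant *has bound* $(\eta,d)$ if
$$\operatorname{Ent}\mathbb E[h(t)\mid\omega]\le\eta\operatorname{Ent}h(t)+d\,\mathbb Eh(t)\qquad\text{for all }h\in\mathscr C.$$

**Step 2: the node $v_0+$ has bound $(1-ce^{-X},\,C\mathbb P(a>X))$.** Normalize $\mathbb Eh(t^+)=1$, so that $h\le C$ by (5). Put $k(a)=h(0)-h(\tanh\frac a2)$ and
$$\Gamma=\|k(a_1+a_2)-k(|a_1-a_2|)\|^2.$$
Concavity of $h$ gives $k'(a+y)\ge e^{-y}k'(a)$ for $y\ge0$.

Since $\mathbb Et\ge\delta$, we have $\mathbb P(a>\delta)\ge\delta/2$. By Proposition 2, the density of $a$ is then bounded below on $(0,\delta)$. Restricting $\Gamma$ to $a_1\ge\delta/2$ and $a_2\in[\delta/2,\delta]$ gives
$$\Gamma\ge c\,\mathbb E[k'(a)^2;a\ge\delta/2]\ge c\|k'(a)\|^2.$$
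Proposition 2 also gives
$$\|k(a)\|^2=2\int_0^\infty k(x)k'(x)\mathbb P(a>x)dx\le2K\|k(a)\|\,\|k'(a)\|.$$
It follows that
$$\operatorname{Ent}h(t^+)\le\|k(a_1+a_2)\|^2\le2\Gamma+4\|k(a)\|^2\le C\Gamma.$$
Given $\omega=(a_1,a_2)$, the two signs disagree with probability between $e^{-a_1}/2$ and $1/2$. By (6),
$$\operatorname{Ent}h(t^+)-\operatorname{Ent}\mathbb E[h(t^+)|\omega]\ge c\,\mathbb E\operatorname{Var}(h(t^+)|\omega)\ge ce^{-X}\big(\Gamma-C\mathbb P(a>X)\big).$$
This proves the claim.

**Step 3: propagation.** Suppose that a node has bound $(\eta,d)$ with $\eta\le1$. For $h\in\mathscr C$, extended evenly, let $H(t_1,t_2)=\mathbb E[h(t^\pm)|t_1,t_2]$. In the minus and plus cases, respectively, $H$ equals
$$h(t_1t_2)\qquad\text{and}\qquad\sum_\pm\frac{1\pm t_1t_2}2\,h\Big(\frac{t_1\pm t_2}{1\pm t_1t_2}\Big).$$
Both are even and concave in each variable, so they belong to $\mathscr C$ in each variable.

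Write $D(\cdot)=\operatorname{Ent}\mathbb E[H|\cdot]$ and normalize $\mathbb EH=1$. Applying the bound to one input at a time gives
$$\begin{aligned}D(\omega_1,\omega_2)-D(\omega_1)&\le\eta[D(\omega_1,t_2)-D(\omega_1)]+d,\\D(\omega_1,t_2)-D(t_2)&\le\eta[D(t_1,t_2)-D(t_2)]+d,\\D(\omega_1)&\le\eta D(t_1)+d.\end{aligned}$$
Consequently,
$$D(\omega_1,\omega_2)\le\eta\operatorname{Ent}H-\eta(1-\eta)I+2d.\tag{8}$$
Here $H_l=\mathbb E[H|t_l]$ and $I=\mathbb E[H\ln(H/(H_1H_2))]\ge0$. Since $\operatorname{Ent}H\le\operatorname{Ent}h(t^\pm)$, both children have bound $(\eta,2d)$.

**Step 4: strict contraction.** Consider a minus step that ends at a balanced valley. Its input has $m\in[\delta/2,1-\delta]$, and $1\le h(0)\le C$. Now put $k(t)=h(0)-h(t)$. Let $\bar t_1,\bar t_2$ be further independent inputs, conditioned on $t\le s$. By Proposition 2, this condition has probability at least $c_s>0$.

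The function $k$ is convex, $k(0)=0$, and $\mathbb P(t\ge\delta/2)\ge\delta/2$. So for a small constant $s$,
$$\|k(t_1\bar t_2)\|\le\tfrac{2s}\delta\|k(\delta t_1/2)\|\le\tfrac14\|k(t_1t_2)\|.$$
Moreover,
$$H(t_1,\bar t_2)H(\bar t_1,t_2)-H(t_1,t_2)H(\bar t_1,\bar t_2)\ge h(0)[k(t_1t_2)-k(t_1\bar t_2)-k(\bar t_1t_2)].$$
The left side vanishes if $H$ is replaced by the product $H_1H_2$. Its norm is thus at most $C\|H-H_1H_2\|$, which is at most $C\sqrt I$ by (6). Hence $\operatorname{Ent}H\le\|k(t_1t_2)\|^2\le CI$.

By (8), this step replaces $\eta$ by $\eta-c\eta(1-\eta)$, which multiplies $\eta/(1-\eta)$ by at most $1-c/2$. At least $\beta n/3$ such steps remain after $v_0$, and $X=o(n)$. So the leaf has bound $(e^{-cn},e^{-cn})$, where (7) absorbs the doublings of $d$.

Finally, (5) gives $\operatorname{Ent}h(t_i)\le2n\,\mathbb Eh(t_i)$. Pinsker's inequality proves the lemma with $\mathscr H_{v_0}$ in place of $\mathscr H_v$, and Jensen's inequality transfers it to $\mathscr H_v$. ∎

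Near pairs need a moment estimate. Attach side variables to the coordinates at a node $v$, so that the resulting pairs are i.i.d. At each descendant, define
$$\zeta=\mathbb E[e^{-L/2}\mid\text{side variables}],\qquad R=\mathbb E\zeta^{1+s}/m,\qquad0<s\le1.$$

**Lemma 3.** Suppose that all nodes from $v$ to $i$ satisfy $m^{s/2}\le s/100$ and $Z^{1+s}\le m^{1+3s/4}$. If $R_v\le\rho\le\frac18$ and this path has $w$ plus steps, then
$$R_i\le\max\{(4\rho)^{2^w},\,m_i^{s/4}\}.$$

*Proof.* We have $\zeta^+=\zeta_1\zeta_2$, so $R^+\le R^2$. Since $e^{-L^-/2}\le e^{-L/2}+e^{-L'/2}$,
$$\mathbb E(\zeta^-)^{1+s}\le2\mathbb E[\zeta_1(\zeta_1+\zeta_2)^s]\le2\mathbb E\zeta^{1+s}+2Z^{1+s}.$$
Thus $R^-\le(1+2m^{s/2})\max(R,m^{s/4})$.

Because $m^+\ge m^2$ and $m^-\ge\frac32m$, the inequality $R\le m^{s/4}$ persists once it holds. If it never holds, each run of minus steps at most doubles $R$, since $m^{s/2}$ grows geometrically along the run. Then $4R$ is at most squared from one plus step to the next. ∎

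For the rest of this section, suppose that for some $c_0>0$,
$$\sum_{i\in\mathscr A}P_i\to\lambda\in(0,\infty),\qquad\max_{i\in\mathscr A}P_i\le N^{-c_0}.\tag{9}$$
Corollary 1 will verify (9) for standard codes.

**Lemma 4.** Assume (9), and apply Lemma 1 with a sufficiently small $\alpha$. Let $Y_v\in[0,1]$ be functions of $\mathbf L_{v-}$ with $\sum_v\mathbb EY_v\le Cn$. Then
$$\sum_{i\in\mathscr A}\ \sum_{v:\,(v+,i)\text{ near}}\mathbb E[Y_ve^{-L_i/2}]\to0.$$

*Proof.* Let $w$ count the plus steps from $v+$ to $i$. Given $v$ and $w$, there are at most $n^w$ leaves $i$. Given $i$ and $w$, there is at most one $v$. For both choices of side variables below, and any $\eta>0$,
$$\mathbb E[Y_ve^{-L_i/2}]=\mathbb E[Y_v\zeta_i]\le\eta\,\mathbb EY_v+\eta^{-s}R_im_i.\tag{10}$$

**Case 1: $2^w>\ln^3n$.** Take $s=1$. By Property 2(b) and Proposition 3, there is $m_*>0$ such that $m\le m_*$ implies both node conditions of Lemma 3, as well as $m^+\ge32m^2$.

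Choose the first node $v_1$, at or below $v+$, that is followed by a plus step and from which $m$ stays at most $m_*$. Let $w'$ count the plus steps from $v_1$ to $i$. Either $w'=w$, or $m_i\ge m_*^{2^{w'+1}}$ and hence $2^{w'}\ge cn$. This argument also shows that $v_1$ exists for large $n$.

Use the magnitudes at $v_1$ as side variables. Property 1 justifies (10). At $v_1+$,
$$R=(\mathbb E(1-t^2))^2/m^+\le4m^2/m^+\le\tfrac18.$$
Lemma 3 gives $\sqrt{R_i}\le2^{-2^{w-2}}+N^{-\gamma}$, where $\gamma>0$ depends only on $c_0$ and $m_*$. Take $\eta=\sqrt{R_i}$ and $\alpha<\gamma$. These pairs contribute at most
$$Cn\Big(N^{\alpha-\gamma}+\sum_{2^w>\ln^3n}n^w2^{-2^{w-2}}\Big)\to0.$$

**Case 2: $2^w\le\ln^3n$.** Take $s=1/\ln n$. By (1), all nodes from $v$ to $i$ satisfy $cn/\ln^3n\le\ln(1/m)\le Cn$. So the node conditions of Lemma 3 hold. Attach to each $L^+$ at $v+$ the side variable $L^-$ formed from the same inputs. We claim that $R_{v+}=o(1)$, uniformly.

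Let $q,m,Z$ refer to $v$, and note that $Z^2\le Cnm^+$ by Property 2(b). Put $z_*=2\ln(1/Z)-\ln^3n$, and let
$$\mathcal B=\{\max(a_1,a_2)\le1\}\cup\{|L^-|>z_*\}.$$
Using $q(z_*)\le Z/z_*$ and $\int_y^\infty q\le e^{-y/2}$, we get $\int_{z_*}^\infty q\le CZ(\ln^6n)/n$. By Proposition 3,
$$\mathbb E[e^{-L^+/2};\mathcal B]\le Cm^2+CZ^2(\ln^{12}n)/n^2=o(m^+).\tag{11}$$

Now condition on $|L^-|=z\le z_*$, and let $x\le y$ be the input magnitudes. The sign of $L^-$ carries no further information about them, since its conditional law depends only on $z$. Define $y_0$ by $y_0\boxplus y_0=z$. Then $y\ge y_0$ and $z\le x\le y_0\le z+\ln2$. Also, $\frac12\tanh\frac y2\le\partial z/\partial x\le1$.

On $y>y_1=\max(1,y_0)$, the conditional density of $y$ is therefore, within constant factors, the density of $a$ reweighted by $q(x)$. This weight is nondecreasing in $y$, whereas $\operatorname{sech}(y/2)$ decreases. Hence
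$$\mathbb E[\operatorname{sech}\tfrac y2\mid z,\ y>y_1]\le CZ/\mathbb P(a>y_1)\le CZ,$$
because $\mathbb P(a\le y_1)\le Z\cosh(y_1/2)=o(1)$. Given $x$, $y$ and $L^-$, the mean of $e^{-L^+/2}$ is $\operatorname{sech}\frac{y\pm x}2\le e^{x/2}\operatorname{sech}\frac y2$. Thus $\zeta\le1$, and
$$\mathbb E[e^{-L^+/2}\mathbb I_{\mathcal B^c}\mid L^-]\le Ce^{z_*/2}Z=Ce^{-(\ln^3n)/2}.$$
Together with (11), this gives $\mathbb E\zeta^{1+s}\le o(m^+)+Ce^{-(\ln^2n)/2}Z^2=o(m^+)$, as claimed.

Apply Lemma 3 with $\rho=o(1)$, and take $\eta=n^{-w-3}$ in (10). These pairs contribute at most
$$C\sum_{2^w\le\ln^3n}\Big(n^{-2}+e^{w}\big[(4\rho)^{2^w}+e^{-cn/\ln n}\big]\Big)\to0.\qquad∎$$

### C. The limit theorem

Define the normalized position $s_i=\sum_{j\in\mathscr A,\,j\le i}P_j\big/\sum_{j\in\mathscr A}P_j$.

**Theorem 1.** Under (9), the points $(s_i,L_i)_{i\in\mathscr A}$ converge in distribution to a Poisson process on $[0,1]\times\mathbb R$ with intensity
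$$d\Lambda=\tfrac\lambda2e^{x/2}\,ds\,dx.$$
More precisely, if $\chi$ is almost everywhere continuous and $0\le\chi(s,x)\le\min(1,Ce^{-x})$, then
$$\mathbb E\prod_{i\in\mathscr A}\big(1-\chi(s_i,L_i)\big)\to\exp\Big(-\int\chi\,d\Lambda\Big).\tag{12}$$
In particular, the number of genie-aided errors is asymptotically Poisson with mean $\lambda$, and the SC BLER tends to $1-e^{-\lambda}$.

*Proof.* By Proposition 3, the mean measures converge vaguely to $\Lambda$. Property 2(a) controls their tails. Since the product in (12) is Lipschitz in each factor, it suffices to treat smooth, compactly supported $\chi$.

Put $X_i=\chi(s_i,L_i)$. Then $\mathbb EX_i\le Cm_i$, so we may discard the ineligible leaves. Also, $\prod(1-\mathbb EX_i)$ tends to the right side of (12). With $W_i=\prod_{j<i}(1-X_j)$, telescoping gives
$$\Big|\mathbb E\prod_i(1-X_i)-\prod_i(1-\mathbb EX_i)\Big|\le\sum_i|\operatorname{Cov}(W_i,X_i)|.$$

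Let $Y_v=1-\prod_{j\text{ below }v-}(1-X_j)$, and let $\Delta_v$ be the decrease of $W$ across the subtree of $v-$. Then $0\le\Delta_v\le Y_v$ and $\sum_v\mathbb EY_v\le Cn$. The variable $\Delta_v$ is $\mathscr H_{v+}$-measurable, and
$$1-W_i=\sum_{v:\ v+\text{ is a prefix of }i}\Delta_v.$$

For a near pair $(v+,i)$,
$$|\operatorname{Cov}(\Delta_v,X_i)|\le C\,\mathbb E[Y_ve^{-L_i/2}]+Cm_i\,\mathbb EY_v.$$
The first terms sum to $o(1)$ by Lemma 4. The second terms sum to $O(nN^{\alpha-c_0})$, which vanishes if we also take $\alpha<c_0$.

For a far pair, Property 1 shows that $\mathbb E[X_i|\mathscr H_i]$ is a smooth even function of $t_i$. It vanishes near $t_i=1$, and its second derivative is bounded uniformly in $i$. Adding $C(1-t^2)$ makes it concave. It is thus the difference of two members of $\mathscr C$, each with mean $O(m_i)$. Lemma 2 gives $|\operatorname{Cov}(\Delta_v,X_i)|\le Ce^{-cn}m_i$, and these terms sum to $O(ne^{-cn})$.

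This proves (12), which is convergence of the probability generating functionals. ∎

**Corollary 1.** If the SC BLER of a sequence of standard codes tends to $\varepsilon\in(0,1)$, then (9) holds with $\lambda=-\ln(1-\varepsilon)$.

*Proof.* Consider the steering rule that applies $-$ when $m\le\frac12$ and $+$ otherwise. By (1) and Property 2(c), it brings any $m$ bounded away from $0$ and $1$ into $[\frac14,\frac34]$ in boundedly many steps, and keeps it there. Alternating one free step with a fixed number of steering steps produces at least $N^{c_1}$ nodes of depth $\lfloor n/2\rfloor$ with $m\in[\frac14,\frac34]$, for some $c_1>0$.

Let $y=N^{-c_1/3}$. Extend each such node by $+$ when $m>y$ and by $-$ otherwise. Within $O(\ln n)$ steps, $m$ enters $[y^2,2y]$ and stays there. Hence $\sum_{m_i\le2y}P_i\to\infty$.

If $\mathscr A$ contains an index with $P_i>y^{1/3}$, then by (1) it contains every index with $m_i\le2y$. Suppose this happens infinitely often, or that $\sum_{\mathscr A}P_i$ is unbounded. Along a subsequence, $\mathscr A$ then has subsets satisfying (9) with arbitrarily large $\lambda$. Theorem 1 would force $\varepsilon=1$.

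So $\max_{\mathscr A}P_i\le y^{1/3}$ eventually, and the sums are bounded. Their limit points are positive by the union bound, and Theorem 1 shows that each satisfies $1-e^{-\lambda}=\varepsilon$. ∎

## IV. Performance of u-Side Perturbation-Enhanced SC Decoders

Throughout this section, the codes are standard, their SC BLER tends to $\varepsilon\in(0,1)$, and $\lambda=-\ln(1-\varepsilon)$. Error detection is ideal.

### A. Equal variances give a sustained gain

Fix $\sigma_u>0$, and let $\xi_1,\xi_2,\dots$ be i.i.d. $\mathscr N(0,\sigma_u^2)$. Put $A_0=0$, $B_0=1$, and for $k\ge1$,
$$A_k=\mathbb Ee^{\max(\xi_1,\dots,\xi_k)/2},\qquad B_k=\mathbb Ee^{\max(0,\xi_1,\dots,\xi_k)/2}.$$
Let $\tau(0)$ and $\tau(1)$ be the first error positions of SC and of one perturbed run, with value $N$ on success.

**Theorem 2.** If $\sigma_i=\sigma_u$ for all $i$, then for fixed $T$ the BLER of Algorithm 1 tends to
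$$\varepsilon_T=\sum_{k=0}^T(-1)^k\binom Tk\big(e^{-\lambda A_k}-e^{-\lambda B_k}\big).$$
The sequence $\varepsilon_T$ decreases strictly from $\varepsilon$ to $0$. Given $\tau(0)<N$, the probabilities of $\tau(1)>\tau(0)$, $\tau(1)=\tau(0)$ and $\tau(1)<\tau(0)$ tend to $(1-D)\kappa$, $D\kappa$ and $1-\kappa$, respectively, where
$$D=\tfrac12+e^{\sigma_u^2/8}\,\mathrm Q(\sigma_u/2),\qquad\kappa=\frac{1-e^{-\lambda B_1}}{\varepsilon B_1}.$$

*Proof.* The region $x<y$ has $\Lambda$-mass $\lambda e^{y/2}$. By (12), $k$ given perturbed runs all succeed with limiting probability $e^{-\lambda A_k}$. They and the original run all succeed with limiting probability $e^{-\lambda B_k}$. Inclusion–exclusion gives the formula.

In terms of the limit process,
$$\varepsilon_T=\mathbb E\big[(1-U)^T;\text{ some point has }x<0\big],\qquad U=\prod_x\big(1-\mathrm Q(x/\sigma_u)\big).$$
Since $\int\mathrm Q(x/\sigma_u)d\Lambda<\infty$, we have $0<U<1$ almost surely. So $\varepsilon_T$ decreases strictly to $0$.

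For one perturbation, classify positions according to whether the genie-aided decision is wrong in the original run only, in both runs, or in the perturbed run only. By (12), the three classes converge to independent Poisson processes on $[0,1]$. Their rates are $\lambda(1-D)$, $\lambda D$ and $\lambda(B_1-1)$, because $D=\mathbb Ee^{\min(0,\xi_1)/2}$. The first error is delayed exactly when the earliest point is in the first class, and unchanged exactly when it is in the second. Dividing these probabilities by $\varepsilon$ completes the proof. ∎

At fixed $\varepsilon$ and $\sigma_u$, the limiting delay probability is thus below $\frac12$, and the advance probability is positive. Letting $\varepsilon\to0$ and then $\sigma_u\to\infty$ gives the values $(\frac12,\frac12,0)$ found in [5].

### B. Row-weight variances give no limiting gain

**Theorem 3.** There is $c>0$ with the following property. If $\sigma_i^2=2^{k_i}\sigma_p^2$, then for every sequence $\sigma_p=\sigma_p(N)$ and every $T\le\exp(N^c)$, the BLER of Algorithm 1 tends to $\varepsilon$.

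*Proof.* Apply Lemma 1 with $\alpha=c_0/2$. Let $\mathscr A'$ consist of the eligible $i\in\mathscr A$ with $\sigma_i^2\ge N^{-\beta/3}$. By passing to subsequences, it suffices to consider two cases.

*Case 1: $\sum_{\mathscr A'}P_i\to0$.* Fix $y>0$ and take $c<\beta/3$. With probability tending to $1$, all perturbations of variance below $N^{-\beta/3}$ are smaller than $y$, in all $T$ runs. Errors at the other indices have vanishing total probability. Up to events of vanishing probability, repairing an SC failure therefore requires some $L_i\in[-y,0)$. This has probability at most $\lambda y/2+o(1)$. Let $y\to0$.

*Case 2: $\sum_{\mathscr A'}P_i$ is bounded away from $0$.* Then $|\mathscr A'|=\Omega(N^{c_0})$. Discard the at most $N^\alpha$ leaves that form a near pair with the root. For each remaining $i$, let $v$ be its shortest balanced valley such that $(v,i)$ is near. At least $\beta n-1$ minus steps follow $v$ in $i$.

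We construct another leaf $i^*$ below $v$, depending only on $v$. First steer $m$ into $[\frac14,\frac34]$. Then apply $\lceil\frac12\log_2n\rceil$ minus steps, followed by plus steps until $m\le\frac34$. By (1) and Property 2(c), this excursion has length $\Theta(\sqrt n)$ and ends in $[\frac14,\frac34]$. Repeat it until between $\sqrt n$ and $C\sqrt n$ levels remain, and finish with plus steps.

The final run gives $Z_{i^*}\le\exp(-\Omega(2^{\sqrt n}))$. Since $\mathscr A$ contains an index with error probability at least $\lambda/2N$, we have $i^*\in\mathscr A$. By Proposition 2, $\mathbb E|L_{i^*}|\le2^{O(\sqrt n)}$. The new suffix has only $O(\sqrt n\ln n)$ minus steps. Hence $k_{i^*}\ge k_i+\beta n-o(n)$, and $\sigma_{i^*}^2\ge N^{\beta/2}$.

Each $v$ arises from at most $N^\alpha$ leaves $i$, and each $i^*$ from at most $n$ nodes $v$. So there are at least $N^{c_0/3}$ distinct leaves $i^*$. By Markov's inequality, with probability tending to $1$, at least half of them satisfy $|L_{i^*}|\le\sigma_{i^*}$. On this event, the conditional probability that any perturbed run succeeds is at most
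$$T(1-\mathrm Q(1))^{N^{c_0/3}/2}.$$
This tends to $0$ if $c<c_0/3$. ∎

### C. The best single extra attempt

Consider an attempt that independently reverses each hard decision with probability $r(|L|)$, where $L$ is the current decision LLR. We require $r$ to be independent of $N$ and of the index, almost everywhere continuous, and $O(e^{-x})$. This class includes the perturbations of Theorem 2.

**Theorem 4.** Within this class, the smallest limiting BLER with one extra attempt is
$$\varepsilon-\max_{y\ge1}e^{-\lambda y}\big(e^{\lambda(1-1/y)}-1\big).$$
It is attained by reversing exactly the decisions with $|L|\le2\ln y$, for a maximizing $y$. As $\varepsilon\to0$, it equals $(2+o(1))\varepsilon^{3/2}$, and the threshold $\ln(1/\varepsilon)$ achieves this asymptotic value.

*Proof.* Put $b=\frac12\int_0^\infty r(x)e^{-x/2}dx$ and $d=\frac12\int_0^\infty r(x)e^{x/2}dx$. By (12), the extra run succeeds with limiting probability $e^{-\lambda(1-b+d)}$, and both runs succeed with limiting probability $e^{-\lambda(1+d)}$. The limiting BLER is therefore
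$$\varepsilon-e^{-\lambda(1+d)}(e^{\lambda b}-1).$$
For fixed $d=y-1$, the Neyman–Pearson lemma shows that $b$ is maximized by $r=\mathbb I_{x\le2\ln y}$, which gives $b=1-1/y$.

Uniformly in $y\ge1$, the resulting BLER is $\lambda[1-(1-1/y)e^{-\lambda y}]+O(\lambda^2)$. The minimum of the bracket is $(2+o(1))\sqrt\lambda$, and any $y\sim\lambda^{-1/2}$ achieves it. ∎

Thresholded SC-flip decoding [17] also uses an LLR threshold, to select candidates for flipping. The rule in Theorem 4 reverses all weak decisions within one run.

## V. Numerical Values and Discussions

The following values are evaluations of the limit formulas at $\varepsilon=10^{-2}$. They are not simulation results.

| One extra attempt | Limiting BLER |
|---|---|
| Gaussian, variance $2^{k_i}\sigma_p^2$, any $\sigma_p$ | $1.0\times10^{-2}$ |
| Gaussian, equal variance, $\sigma_u=4$ | $6.9\times10^{-3}$ |
| Reversal below the threshold $\ln100$ | $1.8\times10^{-3}$ |

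In the second row, the delay, unchanged and advance probabilities are $0.321$, $0.646$ and $0.033$.

Theorem 3 does not contradict the theorem of [5], which concerns a different error regime. Nor does it rule out gains at moderate lengths, since we give no rate of convergence. Its proof shows why the gain eventually disappears: a power large enough to correct typical errors overwhelms many information bits of larger row weight.

## VI. Conclusions

We have proved that, at fixed BLER on the AWGN channel, the exact genie-aided decision LLRs of standard polar codes obey a universal Poisson law. With ideal error detection, this law yields the limiting performance of $u$-side perturbation. Equal variances sustain a gain, row-weight variances do not, and one threshold attempt changes a small BLER $\varepsilon$ into about $2\varepsilon^{3/2}$. The corresponding questions for $y$-side perturbation, min-sum updates and list decoding are left open.
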